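\documentclass[pra,aps,onecolumn,notitlepage]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Optimal-order stability of the upper bound of quantum discord}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum discord is at most the entropy of the measured subsystem, and Xi, Lu, Wang and Li showed that equality holds exactly for the states that saturate the corresponding Araki-Lieb inequality. We prove a quantitative form of their theorem for all finite-dimensional states. Let the discord fall short of the bound by $\delta$, and let the measured marginal have rank $d$. The gap in the Araki-Lieb inequality is then at most a universal constant times $\sqrt{d\delta/\ln(e/d\delta)}$ if $d\delta\le1$, and times $\ln(ed\delta)$ if $d\delta\ge1$. If the unmeasured subsystem may be enlarged, the same bound holds for the negative logarithm of the fidelity with the nearest saturating state. Without enlargement, the infidelity is at most $31\sqrt{d\delta}$. Explicit states show that these estimates give the worst case up to universal constant factors, for every bound on the rank and on the deficit.
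\end{abstract}

\maketitle

\section{Introduction}

Quantum discord $D(A|B)$ is the part of the mutual information of a bipartite state that no measurement on $B$ can retain~\cite{OZ,HV,Modi}. It never exceeds the entropy $S(B)$ of the measured subsystem~\cite{Datta,LiLuo}. Xi, Lu, Wang and Li~\cite{Xi} determined the case of equality. Starting from the Koashi-Winter relation~\cite{KW}, they proved that the two nonnegative quantities
\begin{equation}
\delta:=S(B)-D(A|B),\qquad \Delta:=S(AB)+S(B)-S(A)
\end{equation}
vanish together. The second is the gap in the Araki-Lieb inequality~\cite{AL}. It vanishes exactly when one part of $A$ purifies $B$~\cite{ZhangWu,CL}.

This theorem gives no information when $\delta$ is small but positive. How large can $\Delta$ then be, and how far can the state lie from the saturating ones? Since $\delta$ is the classical correlation between $B$ and a purifying environment $E$, and $\Delta$ is their mutual information, the question is how much correlation can escape every measurement on $B$.

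Several known results give partial answers. Write $d$ for the rank of $\rho^B$. Schumacher and Westmoreland~\cite{SW} showed how a small $\Delta$ leads to an approximate factorization. Buscemi~\cite{Buscemi} used informationally complete measurements to treat the deficit of the entanglement of formation. The measurement of Jee, Sparaciari, Fawzi and Berta~\cite{Jee} loses at most a factor $2d$ in trace norm. With Pinsker's inequality and the continuity of the conditional entropy~\cite{Winter,Berta}, it yields $\Delta=O(d\sqrt{\delta}\,\ln(1/\delta))$ for $\delta\le d^{-2}$. The closest result we know is due to Zhang and Fang~\cite[Theorem 2.2]{ZF}. For a trivial reference system it reads $\|\rho^{EB}-\rho^E\otimes\rho^B\|_1^2=O(d\delta)$, with the optimal factor $d$. It is stated under the hypothesis that the conditional states of $E$ differ by an amount exponentially small in $d$, and there continuity gives $\Delta=O(\sqrt{d\delta}\,\ln(1/\delta))$.

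Here we determine the worst case up to universal constants, assuming only finite dimensions. The largest possible $\Delta$ is governed by the product $d\delta$ alone. It has order $\sqrt{d\delta/\ln(e/d\delta)}$ for $d\delta\le1$, so the logarithm divides where the earlier estimates have it multiply, and order $\ln(ed\delta)$ for $d\delta\ge1$. The same function governs the logarithm of the fidelity with the nearest saturating state if $A$ may be enlarged. If the saturating state must live on the given Hilbert space, the worst infidelity has the different order $\min\{1,\sqrt{d\delta}\}$. The main tool is a lower bound on the classical correlation by a shifted relative entropy, with no dimensional prefactor.

Section~\ref{sec:review} collects definitions and standard facts. In Sec.~\ref{sec:main} we prove the stability theorem, construct the states that show its optimality, and specialize to two qubits. Section~\ref{sec:conclusion} concludes.

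\section{Review of quantum discord and relative entropy}
\label{sec:review}

All Hilbert spaces are finite dimensional and all logarithms are natural. For positive operators of equal trace, $S(P\|Q)=\Tr P(\ln P-\ln Q)$. The mutual information is $I(A:B)=S(\rho^{AB}\|\rho^A\otimes\rho^B)$. The classical correlation and the discord are
\begin{equation}
J(A|B)=\max_{\{M_i\}}\sum_i p_i\,S(\rho_i^A\|\rho^A),\qquad D(A|B)=I(A:B)-J(A|B),
\end{equation}
where $\{M_i\}$ is a positive operator valued measure (POVM) on $B$ and $p_i\rho_i^A=\Tr_B(M_i\rho^{AB})$. Rank-one POVMs suffice.

The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ does not decrease under channels, $\sqrt{1-F}$ is a metric~\cite{GLN}, and
\begin{equation}
1-F(\rho,\sigma)\le-\ln F(\rho,\sigma)\le S(\rho\|\sigma).\label{eq:FS}
\end{equation}

The logarithmic mean $L$ of two positive numbers is given by
\begin{equation}
\frac1{L(a,b)}=\int_0^1\frac{d\lambda}{\lambda a+(1-\lambda)b}=\frac{\ln a-\ln b}{a-b}.
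\end{equation}
For $P>0$ with eigenvalues $a_j$, the Bogoliubov-Kubo-Mori form~\cite{LR} is $K_P(X)=\sum_{jk}|X_{jk}|^2/L(a_j,a_k)$, with matrix elements taken in the eigenbasis of $P$. Completing the square in each matrix element gives
\begin{equation}
K_P(X)=\int_0^1\max_Z\Big[2\,\mathrm{Re}\Tr Z^\dagger X-\lambda\Tr PZZ^\dagger-(1-\lambda)\Tr PZ^\dagger Z\Big]d\lambda,\label{eq:var}
\end{equation}
where $Z$ runs over all operators. Hence $K_P$ is nonincreasing in $P$, and $K_{cP}=K_P/c$. If $Q>0$, $Q+X\ge0$ and $\Tr X=0$, then~\cite{GR,Wolff}
\begin{equation}
S(Q+X\|Q)=\int_0^1(1-t)K_{Q+tX}(X)\,dt\le K_Q(X).\label{eq:int}
\end{equation}
The integrand is nonincreasing in $t$, because it equals $K_{Q+t(Q+X)/(1-t)}(X)$. Wolff \emph{et al.}~\cite{Wolff} used this representation to compare mutual information with Holevo information.

\section{Stability of the upper bound}
\label{sec:main}

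\subsection{Reduction to the environment}

We call a state on $\mathcal H_A\otimes\mathcal H_B$ \emph{saturating} if it has the form
\begin{equation}
V\big(\xi^{A^L}\otimes|\varphi\rangle\langle\varphi|^{A^RB}\big)V^\dagger
\end{equation}
for an isometry $V:\mathcal H_{A^L}\otimes\mathcal H_{A^R}\to\mathcal H_A$. These are the states with $\delta=0$~\cite{Xi}; the isometry allows for a marginal on $A$ without full rank. Given $\rho^{AB}$, let $F_0$ be its largest fidelity with a saturating state on the same space. Let $F_+\ge F_0$ be the largest such fidelity when $\mathcal H_A$ may first be embedded in a larger space.

Fix a purification $|\Psi\rangle^{ABE}$. The trade-off $D(A|B)+J(E|B)=S(B)$ of Ref.~\cite{Xi} and the purity of $\Psi$ give
\begin{equation}
\delta=J(E|B),\qquad\Delta=I(E:B).\label{eq:dual}
\end{equation}
In particular $\delta\le\Delta$, $\delta\le\ln d$ and $\Delta\le2\ln d$. The two fidelities can also be read off from $\rho^{EB}$, by the usual decoupling argument~\cite{SW}.

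\begin{lemma}\label{lem:uhlmann}
$F_+$ is the maximum of $F(\rho^{EB},\alpha\otimes\beta)$ over states $\alpha$ on $E$ and $\beta$ on $B$. $F_0$ is the same maximum subject to $\rank\alpha\cdot\rank\beta\le\dim\mathcal H_A$.
\end{lemma}

\begin{proof}
The first claim follows from the second by enlarging $A$. If $\alpha$ and $\beta$ obey the rank constraint, Uhlmann's theorem~\cite{Uhlmann} provides a purification of $\alpha\otimes\beta$ on $ABE$ whose fidelity with $\Psi$ is $F(\rho^{EB},\alpha\otimes\beta)$. It has the form $V|\phi\rangle^{A^LE}|\varphi\rangle^{A^RB}$, so its marginal on $AB$ is saturating. Thus $F_0\ge F(\rho^{EB},\alpha\otimes\beta)$.

Conversely, take a saturating state and, enlarging $E$ if necessary, a purification of it that attains its fidelity with $\rho^{AB}$. The marginal of this purification on $EB$ is a product $\alpha\otimes\beta$ of rank at most $\dim\mathcal H_A$, and has at least that fidelity with $\rho^{EB}$. Compressing $\alpha$ to the original $E$ and normalizing neither raises the rank nor lowers the fidelity.
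\end{proof}

\subsection{The stability theorem}

Define a continuous increasing function by $\omega(0)=0$ and
\begin{equation}
\omega(x)=\begin{cases}\sqrt{x/\ln(e/x)},&0<x\le1,\\ \ln(ex),&x\ge1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\rho^{AB}$ be a finite-dimensional state, $d=\rank\rho^B$ and $\delta=S(B)-D(A|B)$. Then
\begin{align}
-\ln F_+\le\Delta&\le60\,\omega(d\delta),\label{eq:mainA}\\
1-F_0&\le31\sqrt{d\delta}.\label{eq:mainB}
\end{align}
Moreover,
\begin{equation}
D(A|B)\le S(B)-\frac{[S(AB)+S(B)-S(A)]^2}{128\,d},\label{eq:mainC}
\end{equation}
and $\Delta\le2+\ln(1+2d\delta)$ whenever $\delta\le1$.
\end{theorem}

At $\delta=0$ we get $\Delta=0$ and $F_0=1$, which is the characterization in Ref.~\cite{Xi}.

The proof rests on three lemmas about an arbitrary state $\rho=\rho^{EB}$. We restrict $E$ and $B$ to the supports of the marginals, so that $\dim\mathcal H_B=d$, and write
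\begin{equation}
I=I(E:B),\quad J=J(E|B),\quad\sigma=\rho^E\otimes\rho^B,\quad X=\rho-\sigma,\quad T=\rho^E\otimes\openone.
\end{equation}
Both partial traces of $X$ vanish, and $\Tr T=d$. For $s\ge0$ put
\begin{equation}
f(s)=S(\rho+sT\|\sigma+sT),
\end{equation}
so that $f(0)=I$.

\begin{lemma}\label{lem:shift}
$J\ge f(2)$.
\end{lemma}

\begin{proof}
We insert an operator-valued version of the classical-shadow estimator~\cite{HKP} into Eq.~(\ref{eq:var}). The case $d=1$ is trivial, so let $d\ge2$. By Carath\'eodory's theorem there is a finitely supported random unit vector $\psi\in\mathcal H_B$ with the Haar moments
\begin{equation}
\mathbb E\,|\psi\rangle\langle\psi|^{\otimes m}=\frac{\sum_{\pi\in S_m}U_\pi}{d(d+1)\cdots(d+m-1)},\qquad m\le3,
\end{equation}
where $U_\pi$ permutes the tensor factors. For an operator $W$ on $EB$ let $W_\psi=d\langle\psi|W|\psi\rangle$, an operator on $E$. The operators $d|\psi\rangle\langle\psi|$, weighted by their probabilities, form a POVM, so $J\ge\mathbb E\,S(\rho_\psi\|\sigma_\psi)$. By Eq.~(\ref{eq:int}) it suffices to prove
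\begin{equation}
\mathbb E\,K_{P_\psi}(X_\psi)\ge K_{P+2T}(X)\label{eq:Kgoal}
\end{equation}
for $P=\sigma+tX$ with $0\le t<1$. Note that $P>0$ and $\Tr_BP=\rho^E$.

Write an arbitrary operator on $EB$ as $Z=Z_0+C\otimes\openone$ with $\Tr_BZ_0=0$, and set $z=(d+1)\langle\psi|Z_0|\psi\rangle$. The second moment and $\Tr_BX=0$ give
\begin{equation}
\mathbb E\Tr z^\dagger X_\psi=\Tr Z_0^\dagger X=\Tr Z^\dagger X.\label{eq:mean}
\end{equation}
In the third moment, every permutation that fixes the position of $Z_0$ or of $Z_0^\dagger$ contributes zero. The other three give
\begin{equation}
\mathbb E\Tr P_\psi z^\dagger z=\frac{d+1}{d+2}\Big[\Tr TZ_0^\dagger Z_0+\Tr PZ_0^\dagger Z_0+\Tr P^\Gamma(Z_0^\Gamma)^\dagger Z_0^\Gamma\Big],
\end{equation}
where $\Gamma$ is the partial transpose on $B$. With the Werner-Holevo operators~\cite{WH} $N_{ij}=|i\rangle\langle j|-|j\rangle\langle i|$ on $B$, we have $T-P^\Gamma=\sum_{i<j}N_{ij}PN_{ij}^\dagger\ge0$. The last term in the bracket is therefore at most $\Tr T(Z_0^\Gamma)^\dagger Z_0^\Gamma=\Tr TZ_0^\dagger Z_0$.

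Let $u=(\Tr PZ^\dagger Z)^{1/2}$ and $v=(\Tr\rho^EC^\dagger C)^{1/2}$. Then
\begin{equation}
\Tr TZ_0^\dagger Z_0=\Tr TZ^\dagger Z-dv^2,\qquad
\Tr PZ_0^\dagger Z_0\le(u+v)^2\le\frac{d+2}{d+1}u^2+(d+2)v^2.
\end{equation}
Since $d+2\le2d$, the terms in $v^2$ can be dropped, and
\begin{equation}
\mathbb E\Tr P_\psi z^\dagger z\le\Tr(P+2T)Z^\dagger Z.\label{eq:second}
\end{equation}
Applied to $Z^\dagger$, this gives $\mathbb E\Tr P_\psi zz^\dagger\le\Tr(P+2T)ZZ^\dagger$. For each $\lambda$, take the maximizer $Z$ in Eq.~(\ref{eq:var}) for $K_{P+2T}(X)$, and use $z$ as a trial operator for $K_{P_\psi}(X_\psi)$. Equation~(\ref{eq:mean}) and the two quadratic bounds yield Eq.~(\ref{eq:Kgoal}).
\end{proof}

We next remove the shift.

\begin{lemma}\label{lem:unshift}
The following bounds hold.
\begin{enumerate}
\item[(i)] $I\le8\sqrt{2dJ}$.
\item[(ii)] If $J\le1$, then $I\le2+\ln(1+2dJ)$.
\item[(iii)] If every nonzero eigenvalue of $\rho^B$ is at least $\mu>0$, then $I\le5J/\mu$.
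\end{enumerate}
\end{lemma}

\begin{proof}
Assume $X\ne0$, so that $d\ge2$, $f>0$ and $J>0$. For $P\ge0$ and $0<s\le2$ we have $P+sT\ge(s/2)(P+2T)$. Equation~(\ref{eq:int}) and Lemma~\ref{lem:shift} then give
\begin{equation}
f(s)\le2J/s,\qquad0<s\le2.\label{eq:fs}
\end{equation}
Let $\rho_s=\rho+sT$ and $\sigma_s=\sigma+sT=\rho^E\otimes(\rho^B+s\openone)$. As $\sigma_s$ is a product, $\Tr X\ln\sigma_s=0$, and so $f(s)=\Tr\rho_s\ln\rho_s-\Tr\sigma_s\ln\sigma_s$. Thus $f$ is continuous at $0$, and for $s>0$
\begin{equation}
-f'(s)=\Tr T(\ln\sigma_s-\ln\rho_s).\label{eq:der}
\end{equation}

(i) Let $a_j$ be the eigenvalues of $\rho_s$, let $(b_k,t_k)$ be the joint eigenvalues of the commuting pair $(\sigma_s,T)$, and let $w_{jk}$ be the squared overlaps of the two eigenbases. From $\ln(b/a)\le2(\sqrt b-\sqrt a)/\sqrt a$ we get
\begin{align}
f(s)&=\sum_{jk}w_{jk}\Big(a_j\ln\frac{a_j}{b_k}-a_j+b_k\Big)\ge\sum_{jk}w_{jk}\big(\sqrt{a_j}-\sqrt{b_k}\big)^2,\\
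-f'(s)&\le2\sum_{jk}w_{jk}\frac{t_k}{\sqrt{a_j}}\big(\sqrt{b_k}-\sqrt{a_j}\big)\le2\sqrt{f(s)\Tr T^2\rho_s^{-1}},
\end{align}
where the last step is the Cauchy-Schwarz inequality. Since $\rho_s\ge sT$, the last trace is at most $d/s$. Hence $-(\sqrt f\,)'\le\sqrt{d/s}$. Integrating and using Eq.~(\ref{eq:fs}), we find $\sqrt I\le\sqrt{2J/s}+2\sqrt{ds}$. Choose $s=\sqrt{J/(2d)}$, which is below $2$ because $J\le\ln d$.

(ii) Operator monotonicity gives $\ln\rho_s\ge\ln(sT)$. With Eq.~(\ref{eq:der}) and concavity of the logarithm,
\begin{equation}
-f'(s)\le\Tr\ln(\openone+\rho^B/s)\le d\ln\Big(1+\frac1{sd}\Big).
\end{equation}
Integration gives $I-f(s)\le\ln(1+sd)+sd\ln(1+1/(sd))\le\ln(1+sd)+1$. Choose $s=2J$ in Eq.~(\ref{eq:fs}).

(iii) For $P=\sigma+tX$ we have $P\ge(1-t)\sigma\ge(1-t)\mu T$. Since $\mu\le1/2$, it follows that $P+2T\le5P/[2\mu(1-t)]$. Therefore
\begin{equation}
f(2)\ge\frac{2\mu}5\int_0^1(1-t)\cdot(1-t)K_{\sigma+tX}(X)\,dt\ge\frac\mu5\,I,
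\end{equation}
by Chebyshev's integral inequality for the two nonincreasing factors.
\end{proof}

We shall apply these bounds after a preliminary measurement on $B$. Let its Kraus operators be $\Lambda_k$, with $\sum_k\Lambda_k^\dagger\Lambda_k=\openone$, and write $\Lambda_k\rho\Lambda_k^\dagger=m_k\rho_k$ with $\rho_k$ normalized. Outcomes with $m_k=0$ are omitted. Let $I_k$ and $J_k$ be the mutual information and the classical correlation of $\rho_k$, and let $\chi_k=S(\rho_k^E\|\rho^E)$. Then
\begin{equation}
S(\rho_k\|\rho^E\otimes\rho_k^B)=I_k+\chi_k,\qquad\sum_km_k(J_k+\chi_k)\le J.\label{eq:chain}
\end{equation}
The identity follows by expanding the logarithm. The sum on the right is the information about $E$ obtained when each outcome $k$ is followed by an optimal POVM for $\rho_k$, which proves the inequality.

The last lemma handles the rank constraint in Lemma~\ref{lem:uhlmann}. Let $q_1\ge q_2\ge\cdots$ and $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\rho^E$ and $\rho^B$, padded with zeros. Write $\bar q_a=\sum_{i\ge a}q_i$ and $\bar p_b=\sum_{j\ge b}p_j$ for their tails.

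\begin{lemma}\label{lem:tails}
If $a,b$ are positive integers with $ab>\rank\rho^{EB}$, then $\bar q_a\,\bar p_b\le5dJ$.
\end{lemma}

\begin{proof}
Let $\Pi_{[k]}$ project onto the first $k$ eigenvectors of $\rho^B$, and take
\begin{equation}
\Lambda_k=\sqrt{p_k-p_{k+1}}\;\Pi_{[k]}(\rho^B)^{-1/2},\qquad k=1,\dots,d.
\end{equation}
These satisfy $\sum_k\Lambda_k^\dagger\Lambda_k=\openone$, with $m_k=k(p_k-p_{k+1})$ and $\rho_k^B=\Pi_{[k]}/k$. Put $\sigma_k=\rho^E\otimes\Pi_{[k]}/k$. Lemma~\ref{lem:unshift}(iii) gives $I_k\le5dJ_k$, so Eq.~(\ref{eq:chain}) implies
\begin{equation}
\sum_km_kS(\rho_k\|\sigma_k)\le5dJ.\label{eq:layers}
\end{equation}

The support projector $\Pi$ of $\rho_k$ has rank less than $ab$. Measuring it shows that $S(\rho_k\|\sigma_k)\ge-\ln\Tr\Pi\sigma_k\ge1-\Tr\Pi\sigma_k$. This is at least the sum of the eigenvalues of $\sigma_k$, taken in decreasing order, from position $ab$ onward. The eigenvalue $q_i/k$ occupies the positions $(i-1)k+j$ with $1\le j\le k$, and such a position is at least $ab$ if $i\ge a$ and $b\le j\le k$. Hence $S(\rho_k\|\sigma_k)\ge\bar q_a(k-b+1)/k$ for $k\ge b$. The left side of Eq.~(\ref{eq:layers}) is thus at least
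\begin{equation}
\bar q_a\sum_{k\ge b}(p_k-p_{k+1})(k-b+1)=\bar q_a\,\bar p_b.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Eq.~(\ref{eq:dual}), $\Delta=I$ and $\delta=J$. The last two assertions are Lemma~\ref{lem:unshift}(i) and (ii). The inequality $-\ln F_+\le I$ follows from Lemma~\ref{lem:uhlmann} and Eq.~(\ref{eq:FS}). With $x=dJ$, it remains to prove $I\le60\,\omega(x)$ and Eq.~(\ref{eq:mainB}).

\emph{Step 1: reduction to small $x$.} Let $x\ge1$. If $J\le1$, then $I\le2+\ln(3x)\le4\,\omega(x)$. If $J>1$, then $I\le2\ln d\le2\,\omega(x)$. For $6^{-8}\le x\le1$ we have $\ln(e/x)<16$, so $I\le8\sqrt{2x}\le46\,\omega(x)$. If $x=0$, then $I=0$. In Steps 2--4 we may therefore assume $0<x<6^{-8}$, and we set $\theta=6x^{1/8}<1$.

\emph{Step 2: splitting the spectrum.} Let $\Pi_1$ be the spectral projector of $\rho^B$ for the eigenvalues above $\theta/d$, and let $\Pi_0=\openone-\Pi_1$. (A split of this kind, and a logarithmic gain from separated eigenvalues, also occur in the proof of the inequality of Ref.~\cite{ZF}.) Put $R_k=\Pi_k\rho\Pi_k$, $Y=\Pi_1\rho\Pi_0$ and $\hat\rho=R_0+R_1$. Since $\hat\rho$ and $\sigma$ are block diagonal,
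\begin{equation}
I=S(\rho\|\hat\rho)+S(\hat\rho\|\sigma).\label{eq:split}
\end{equation}
Apply Eq.~(\ref{eq:chain}) with $\Lambda_k=\Pi_k$. We have $m_0\le\theta$, and the nonzero eigenvalues of $\rho_1^B$ exceed $\theta/d$. Using Lemma~\ref{lem:unshift}(iii) for $\rho_1$ and Lemma~\ref{lem:unshift}(i) for $\rho_0$, we obtain
\begin{align}
S(\hat\rho\|\sigma)=\sum_km_k(I_k+\chi_k)
&\le\frac{5d}\theta\Big(m_1J_1+\sum_km_k\chi_k\Big)+8\sqrt{2d\,m_0\cdot m_0J_0}\nonumber\\
&\le\frac{5x}\theta+8\sqrt{2\theta x}\le28\,x^{9/16}.\label{eq:diag}
\end{align}

\emph{Step 3: a trial operator for the off-diagonal block.} Let $a_j$ and $b_k$ be the nonzero eigenvalues of $R_1$ and $R_0$, and take matrix elements between the corresponding eigenvectors. Positivity of $\rho$ gives $Y=R_1^{1/2}GR_0^{1/2}$ for a contraction $G$ from the support of $R_0$ to that of $R_1$. Equation~(\ref{eq:int}), applied on the support of $\hat\rho$, yields
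\begin{equation}
S(\rho\|\hat\rho)\le2y,\qquad y:=\sum_{jk}\frac{|Y_{jk}|^2}{L(a_j,b_k)}=\sum_{jk}|G_{jk}|^2\sqrt{a_jb_k}\,h(v_{jk}),\label{eq:y}
\end{equation}
where $v_{jk}=\frac12\ln(a_j/b_k)$ and $h(v)=v/\sinh v$. Define $Z=\Pi_1Z\Pi_0$ by $Z_{jk}=Y_{jk}/L(a_j,b_k)=G_{jk}h(v_{jk})$, with all other matrix elements zero. Then $\Tr Z^\dagger X=y$. The Fourier representation $h(v)=\int_{\mathbb R}e^{2ivt}\,\frac\pi2\cosh^{-2}(\pi t)\,dt$, familiar from the theory of matrix means~\cite{HK}, gives
\begin{equation}
Z=\int_{\mathbb R}R_1^{it}\,G\,R_0^{-it}\,\frac{\pi\,dt}{2\cosh^2(\pi t)}.
\end{equation}
This is an average of contractions, so $\|Z\|\le1$.

We also have $e^vh(v)^3\le4$ for all real $v$. This is clear for $v\le0$. For $v>0$ it follows from $h(v)\le(1+2v)e^{-v}$ and $(1+2v)^3e^{-2v}\le27/e^2$. The Cauchy-Schwarz inequality and $\sum_{jk}a_j|G_{jk}|^2\le1$ now give
\begin{equation}
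\Tr\rho ZZ^\dagger=\sum_{jk}a_j|G_{jk}|^2h(v_{jk})^2\le\sqrt y\,\Big(\sum_{jk}a_j|G_{jk}|^2e^{v_{jk}}h(v_{jk})^3\Big)^{1/2}\le2\sqrt y.\label{eq:left}
\end{equation}

\emph{Step 4: the logarithmic gain.} Suppose that $\nu_1,\nu_2>0$ satisfy $\Tr(P+2T)ZZ^\dagger\le\nu_1$ and $\Tr(P+2T)Z^\dagger Z\le\nu_2$ for every $P=\sigma+tX$ with $0\le t\le1$. Insert $yZ/[\lambda\nu_1+(1-\lambda)\nu_2]$ into Eq.~(\ref{eq:var}) for $K_{P+2T}(X)$. Equation~(\ref{eq:int}) and Lemma~\ref{lem:shift} give
\begin{equation}
y^2\le2L(\nu_1,\nu_2)\,J.\label{eq:test}
\end{equation}
Since $\|Z\|\le1$, the choice $\nu_1=\nu_2=3d$ is allowed, and so $y^2\le6x$.

This first bound lets us lower $\nu_1$. By Eq.~(\ref{eq:left}), Pinsker's inequality and Lemma~\ref{lem:unshift}(i), every such $P$, including $\sigma$, satisfies
\begin{equation}
\Tr PZZ^\dagger\le2\sqrt y+\sqrt{I/2}\le\big(2\cdot6^{1/4}+32^{1/4}\big)x^{1/4}\le6x^{1/4}=\theta x^{1/8}.
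\end{equation}
The operator $ZZ^\dagger$ is supported in the range of $\Pi_1$, where $T\le(d/\theta)\sigma$. Hence $\Tr TZZ^\dagger\le d\,x^{1/8}$, and we may take $\nu_1=3d\,x^{1/8}$ and $\nu_2=3d$. With $\ell=\ln(1/x)$, their logarithmic mean is at most $24d/\ell$, so Eq.~(\ref{eq:test}) gives $y^2\le48x/\ell$. Combining this with Eqs.~(\ref{eq:split}), (\ref{eq:diag}) and (\ref{eq:y}),
\begin{equation}
\frac I{\omega(x)}\le2\sqrt{48(1+1/\ell)}+28\,e^{-\ell/16}\sqrt{1+\ell}.
\end{equation}
Both terms decrease for $\ell\ge8\ln6$, and at that point they are below $15$ and $45$. This proves Eq.~(\ref{eq:mainA}).

\emph{Step 5: approximation on the given space.} Now let $x\ge0$ be arbitrary. Equation~(\ref{eq:mainB}) is trivial unless $5x<1$. In that case let $a$ and $b$ be the largest indices with $\bar q_a>\sqrt{5x}$ and $\bar p_b>\sqrt{5x}$. Lemma~\ref{lem:tails} forces $ab\le\rank\rho^{EB}\le\dim\mathcal H_A$. Let $\alpha$ and $\beta$ be the normalized restrictions of $\rho^E$ and $\rho^B$ to their first $a$ and $b$ eigenvectors. Then
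\begin{equation}
F(\sigma,\alpha\otimes\beta)=(1-\bar q_{a+1})(1-\bar p_{b+1})\ge1-2\sqrt{5x}.
\end{equation}
Lemma~\ref{lem:uhlmann}, the triangle inequality, Eq.~(\ref{eq:FS}) and Lemma~\ref{lem:unshift}(i) give
\begin{equation}
\sqrt{1-F_0}\le\sqrt I+(20x)^{1/4}\le\big(128^{1/4}+20^{1/4}\big)x^{1/4}\le\sqrt{31}\,x^{1/4}.\qedhere
\end{equation}
\end{proof}

Theorem~\ref{thm:main} has an operational consequence. By the hashing inequality~\cite{DW}, the distillable entanglement of $\rho^{AB}$ is at least $S(A)-S(AB)=S(B)-\Delta$. It is therefore within $60\,\omega(d\delta)$ of its upper bound $S(B)$, and so is the entanglement of formation.

\subsection{Optimality}

\begin{theorem}\label{thm:optimal}
Let $d\ge2$ be an integer, let $0<\eta\le\ln d$, and put $x=d\eta$. With suprema taken over all finite-dimensional states such that $\rank\rho^B\le d$ and $\delta\le\eta$,
\begin{gather}
\tfrac1{400}\,\omega(x)\le\sup(-\ln F_+)\le\sup\Delta\le60\,\omega(x),\label{eq:optA}\\
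\tfrac1{32}\min\{1,\sqrt x\}\le\sup(1-F_0)\le31\min\{1,\sqrt x\}.\label{eq:optB}
\end{gather}
If $1/d\le\eta\le1$, both suprema in Eq.~(\ref{eq:optA}) lie between $\ln x-1$ and $\ln x+4$.
\end{theorem}

The examples use known ingredients. The swap operator hides correlations from local measurements~\cite{EW}. So does the coherence of a weak thermal source~\cite{Tsang}, and our first family combines the two effects. The third family consists of antisymmetric states, whose weak correlations were exploited in Ref.~\cite{CSW}.

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}. For the lower bounds we specify $\rho^{EB}$ and let $A$ be a purifying system of dimension $\rank\rho^{EB}$.

For the first two families let $n=\lfloor d/2\rfloor\ge d/3$, $\mathcal H_E=\mathcal H_B=\mathbb C^2\otimes\mathbb C^n$ and $0<\epsilon\le1/4$. Put $\tau=\mathrm{diag}(1-\epsilon,\epsilon)\otimes\openone/n$. Let $W$ swap the two factors $\mathbb C^n$, and let $\zeta=\mathrm{diag}(1,-1)$. Listing the qubits of $E$ and $B$ first, define
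\begin{equation}
X_1=\frac{\epsilon(1-\epsilon)}{n^2}\big(|01\rangle\langle10|+|10\rangle\langle01|\big)\otimes W,\qquad
X_2=-\frac{\epsilon^2}{n^2}\,\zeta\otimes\zeta\otimes W.
\end{equation}
Each $\tau\otimes\tau+X_r$ is a state with both marginals equal to $\tau$. Consider a rank-one POVM $\{|v\rangle\langle v|\}$ on $B$, with $|v\rangle=|0\rangle|v_0\rangle+|1\rangle|v_1\rangle$. Then $\sum_v\|v_0\|^2=\sum_v\|v_1\|^2=n$, and the outcome probabilities are $p_v=[(1-\epsilon)\|v_0\|^2+\epsilon\|v_1\|^2]/n$. By Eq.~(\ref{eq:int}), the information this POVM gives about $E$ is at most
\begin{equation}
\sum_vK_\tau\big(\langle v|X_r|v\rangle\big)/p_v.\label{eq:povm}
\end{equation}

\emph{First family.} Let $\rho=\tau\otimes\tau+X_1$. Here $\langle v|X_1|v\rangle=\epsilon(1-\epsilon)n^{-2}\,|0\rangle\langle1|\otimes|v_0\rangle\langle v_1|+\mathrm{H.c.}$, and $p_v\ge(1-\epsilon)\|v_0\|^2/n$. The term $v$ in Eq.~(\ref{eq:povm}) is
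\begin{equation}
\frac{2\epsilon^2(1-\epsilon)^2\|v_0\|^2\|v_1\|^2}{n^3L(1-\epsilon,\epsilon)\,p_v}\le\frac{2\epsilon^2\|v_1\|^2}{n^2}\,\frac{1-\epsilon}{L(1-\epsilon,\epsilon)}.
\end{equation}
With $u=\ln[(1-\epsilon)/\epsilon]$, the last fraction equals $u/(1-e^{-u})\le1+u\le\ln(e/\epsilon)$. Summing over $v$ gives $d\delta\le6\epsilon^2\ln(e/\epsilon)$.

The states $\rho$ and $\tau\otimes\tau$ commute. They differ only on the sector where the qubits are in the span of $|01\rangle$ and $|10\rangle$. That sector has weight $2\epsilon(1-\epsilon)$, and adding $X_1$ doubles half of its eigenvalues and sets the others to zero. Thus
\begin{equation}
1-F(\rho,\tau\otimes\tau)\ge1-\sqrt{F(\rho,\tau\otimes\tau)}=(2-\sqrt2)\,\epsilon(1-\epsilon)\ge2\epsilon/5.
\end{equation}
If $\alpha\otimes\beta$ is at distance $\kappa$ from $\rho$ in the metric $\sqrt{1-F}$, then $\alpha$ and $\beta$ are within $\kappa$ of $\tau$, so $\tau\otimes\tau$ is within $3\kappa$ of $\rho$. By Lemma~\ref{lem:uhlmann}, $1-F_+\ge2\epsilon/45\ge\epsilon/25$.

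For $x\le1$ take $\epsilon=\omega(x)/5$. Then $\ln(e/\epsilon)\le3\ln(e/x)$, so $d\delta\le18x/25$ and the state is admissible. Hence
\begin{equation}
\sup(-\ln F_+)\ge\omega(x)/125,\qquad x\le1.\label{eq:low}
\end{equation}

\emph{Second family.} Let $\rho=\tau\otimes\tau+X_2$. Now $\langle v|X_2|v\rangle=-\epsilon^2n^{-2}\,\zeta\otimes(|v_0\rangle\langle v_0|-|v_1\rangle\langle v_1|)$, and $p_v\ge\epsilon\|v\|^2/n$. The term $v$ in Eq.~(\ref{eq:povm}) is at most
\begin{equation}
\frac{\epsilon^4\|v\|^4}{n^3\epsilon(1-\epsilon)\,p_v}\le\frac{\epsilon^2\|v\|^2}{n^2(1-\epsilon)}.
\end{equation}
Summing gives $d\delta\le8\epsilon^2$, so $\epsilon=\min\{1,\sqrt x\}/4$ is admissible.

The kernel of $\rho$ contains $|11\rangle$ tensored with the symmetric subspace. Hence $\dim\mathcal H_A\le7n^2/2$. Under the rank constraint of Lemma~\ref{lem:uhlmann}, one of $\alpha,\beta$ has rank at most $\sqrt{7/2}\,n<15n/8$. Its kernel has dimension at least $n/8$, and so has weight at least $\epsilon/8$ under $\tau$. Measuring the projector onto this kernel shows that $F_0\le1-\epsilon/8$. This proves Eq.~(\ref{eq:optB}).

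\emph{Third family.} For $1\le k\le d$, let $\mathcal H_B=\mathbb C^d$ and $\mathcal H_E=\wedge^{k-1}\mathbb C^d$. Let $\rho$ be proportional to the projector $\Pi$ onto $\wedge^k\mathbb C^d\subset\mathcal H_E\otimes\mathcal H_B$. Its marginals are maximally mixed by Schur's lemma. For a unit vector $\psi\in\mathcal H_B$, the operator $\langle\psi|\Pi|\psi\rangle$ is $1/k$ times the projector onto $\wedge^{k-1}(\psi^\perp)$, as one sees in a basis containing $\psi$. Therefore
\begin{equation}
\delta=\ln\binom d{k-1}-\ln\binom{d-1}{k-1}=\ln\frac d{d-k+1},\qquad
F_+\le\max_{\alpha,\beta}\Tr\Pi(\alpha\otimes\beta)\le\frac1k.
\end{equation}
Let $x\ge1$ and take $k=1+\lfloor d(1-e^{-\eta})\rfloor$, so that $k\le d$ and $\delta\le\eta$. If $\eta\le1$, then $k\ge x/2$, which proves the last assertion of the theorem. If $\eta>1$, then $k\ge d/2\ge\sqrt x/2$. In both cases $M:=\sup(-\ln F_+)\ge\frac12\ln x-\ln2$. Equation~(\ref{eq:low}) at $x=1$ also gives $M\ge1/125$. Hence $\omega(x)\le1+2\ln2+2M\le400M$ for $x\ge1$, which completes Eq.~(\ref{eq:optA}).
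\end{proof}

The case $k=2$ of the third family shows why the dimension must enter. Its discord is within $1/(d-1)$ of the bound $\ln d$, yet no saturating state has fidelity above $1/2$ with it.

\subsection{Two-qubit states}

Reference~\cite{Xi} also considers when the bound is strict for two qubits. Lemma~\ref{lem:tails} gives an explicit gap. If $\dim\mathcal H_A\le3$, then $\rank\rho^{EB}<4$ and we may take $a=b=2$. The states $\rho^E$ and $\rho^{AB}$ have the same nonzero eigenvalues, so
\begin{equation}
D(A|B)\le S(B)-\frac{\big[1-\lambda_{\max}(\rho^{AB})\big]\big[1-\lambda_{\max}(\rho^B)\big]}{5d}.
\end{equation}
For two qubits the denominator is at most $10$. The correction vanishes only if $\rho^{AB}$ or $\rho^B$ is pure, and in both cases the state is saturating.

\section{Conclusion}
\label{sec:conclusion}

We have extended the equality condition for $D(A|B)\le S(B)$ to a stability theorem for all finite-dimensional states. The worst-case Araki-Lieb gap, and the worst-case infidelity with the saturating states, are determined up to universal constants by the product of the deficit and the rank of the measured marginal. Along a sequence of systems, a bound on the deficit forces approximate factorization exactly when this product tends to zero. In that regime, enlarging the unmeasured subsystem lowers the worst-case infidelity by the square root of a logarithm. We have not optimized the numerical constants, and we leave open the optimal estimate in trace distance on $AB$.

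\end{document}
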